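# Perpetual Language Change through Reinforcement Learning with Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Model with Similarity of Wechsler, Shearer and Erk, speakers learn which role a verb's subject expresses from past uses of that verb and of similar ones. We study this model with fixed, symmetric, positive similarities and no forgetting. Ties aside, the similarity matrix guarantees that at most one categorical grammar can emerge if and only if it is positive semidefinite. That condition does not make the language converge. For *every* similarity matrix that is positive definite on some five verbs, there is an open set of verb and role probabilities, over five roles, for which the production probabilities almost surely have no limit. With enough roles, and positive definiteness on enough verbs, the probabilities can be chosen so that the mean dynamics approximates any given vector field on an attracting disc. Each attractor in the disc is reached with positive probability. Both results cover a single similarity coefficient of any value strictly between 0 and 1.

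## 1 Endless change through learning

Languages do not stop changing. Must the cause lie outside of learning, in contact, fashion or new needs? Or can a community with fixed interests and a fixed learning rule go on altering its grammar forever?

Wechsler, Shearer and Erk (2025), henceforth WSE, give a setting in which this question is precise. Their speakers use a construction for a message in proportion to how often it has carried that message before. Their Fundamental Theorem shows that the construction comes to express the most probable message.

A grammatical relation such as *subject*, however, belongs to a whole lexicon. WSE therefore let each verb learn from similar verbs. They examine this Model with Similarity by simulating two verbs. Usually the verbs align. Sometimes one of them stays at intermediate probabilities, a difficulty that WSE address by adding forgetting and letting similarity decay. What the model does in a general lexicon is left open.

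We first determine which categorical grammars can emerge (Section 3). We then show that analogy between verbs can keep a language changing forever, with probability one (Section 4). In a large enough lexicon, it can produce approximately any dynamics at all (Section 5).

In the last two results the similarities are not ours to choose. They can be any positive definite matrix of sufficient size, and only the probabilities of verbs and roles are chosen. So none of the usual measures of similarity yields a general convergence theorem.

## 2 Ingredients of the model

### 2.1 A production algorithm for a lexicon

There are finitely many verbs $v$ and finitely many roles $i$, at least two, such as agent and patient. Vectors are indexed by verbs, and $\circ$ and $/$ act entry by entry.

The **message probabilities** are numbers $a_i^v=P(v)P(i\mid v)>0$ summing to 1. They thus include the frequencies of the verbs. The **similarity matrix** $\Gamma$ is symmetric, with unit diagonal and entries in $(0,1]$. The counts $c_i^v$ begin at positive start values, and $\alpha\ge0$ is a constant.

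**Step 1. Draw a verb and a role.** The pair $(v,i)$ has probability $a_i^v$.

**Step 2. Decide on a phrase.** The speaker expresses role $i$ as the subject of $v$ with the Harley–Roth–Erev probability
$$p_i^v=\frac{(\Gamma c_i)^v}{\sum_k(\Gamma c_k)^v+\alpha}.\tag{1}$$

**Step 3. Record the outcome.** If the phrase was uttered, $c_i^v$ increases by 1.

A language history **settles** if every $p_i^v$ converges. It is **categorical** if every limit is 0 or 1, which is the notion of convergence used by WSE. Role $i$ **wins** if $p_i^v\to1$ for every verb.

Write $z(n)=c(n)/n$ for the scaled counts after $n$ utterances. On the time scale $\log n$ they follow the **mean field**
$$\dot z_i=a_i\circ\frac{\Gamma z_i}{Y}-z_i,\qquad Y=\Gamma\sum_kz_k.\tag{2}$$

### 2.2 Similarity judgments

We say that $\Gamma$ is positive definite *on* a set of verbs if the corresponding principal submatrix is positive definite. The simplest example gives all pairs of distinct verbs the same similarity $\gamma\in(0,1)$. The exponential and Gaussian measures of Shepard (1987) and Nosofsky (1986) are also positive definite, on any set of distinct points of a Euclidean space (see Jäkel et al. 2008).

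### 2.3 Relation to earlier work

Urns that interact through a connected network, with no color favored, converge and synchronize (Aletti et al. 2017). Here the verbs favor different roles, so (2) resembles the migration–selection models surveyed by Bürger (2014). The spectral test in Theorem 1 is the usual invasion criterion of that field. Its probabilistic proof is in the spirit of Beggs (2005) and Hopkins and Posch (2005).

Mitchener and Nowak (2004) obtain cycles and chaos in language dynamics by choosing matrices of payoffs and learning errors. Faure and Schreiber (2015) treat urns with non-equilibrium attractors. Arbitrary dynamics has been realized in competition systems (Smale 1976), Lotka–Volterra systems (Kozlov and Vakulenko 2013) and matrix games (Andrade et al. 2021). Those constructions design the interactions. Ours takes the interaction matrix as given.

We borrow two ideas. One is the ecological distinction between a competitor's impact and its sensitivity (Meszéna et al. 2006), whose mismatch drives the oscillations of Huisman and Weissing (1999). The other is to realize Taylor polynomials of vector fields on an invariant manifold (Poláčik 1991).

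## 3 The emergence of a categorical grammar

Let $\gamma$ be the smallest entry of $\Gamma$. By (1), $p_i^w\ge\gamma^2p_i^v$ for any two verbs. In a categorical history, therefore, one role wins throughout the lexicon. Which role can it be?

Let $A_i=\sum_va_i^v$, and let $\rho_{k|i}$ be the spectral radius of $\operatorname{diag}(a_k/\Gamma a_i)\,\Gamma$.

**Theorem 1 (Possible Winners).** *For any $\alpha\ge0$ and positive start values:*

*a) if $\rho_{k|i}>1$ for some $k$, role $i$ wins with probability 0;*

*b) if $\rho_{k|i}<1$ for all $k\ne i$, role $i$ wins with positive probability;*

*c) if $\gamma^2A_i>A_k$ for all $k\neq i$, role $i$ wins with probability 1.*

At $\gamma=1$, part c) is the Fundamental Theorem. There the winner does not depend on the accidents of history. The next theorem identifies the similarity matrices that preserve this feature. Write $\|a\|_\Gamma^2=a\cdot\Gamma a$.

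**Theorem 2 (Uniqueness of the Categorical Grammar).**

*a) Suppose $\Gamma$ is positive semidefinite. If role $i$ wins with positive probability, then for all $k$*
$$\|a_i\|_\Gamma^2\ge\|a_k\|_\Gamma^2+\|a_i-a_k\|_\Gamma^2 .$$
*So if the vectors $\Gamma a_k$ are distinct, at most one role can win.*

*b) Suppose $\Gamma$ is not positive semidefinite. Then there is a nonempty open set of message probabilities over two roles for which each role wins with positive probability.*

The proofs are in Appendix A.

## 4 The emergence of perpetual change

### 4.1 Five verbs and five roles

When no role wins, one might expect stable variation. But the language need not settle at all.

**Theorem 3 (Perpetual Change).** *Suppose $\Gamma$ is positive definite on some five verbs. Then there is a nonempty open set of message probabilities over five roles such that, for any $\alpha\ge0$ and positive start values, the language history almost surely does not settle.*

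The proof is in Appendices B and C. Here is the mechanism.

Suppose the tokens of a role are spread over the verbs in proportions $\zeta$. Its *impact* on the denominators of (1) is $\Gamma\zeta$, which is linear in $\zeta$. Its *sensitivity* to those denominators turns out to be proportional to $\zeta\circ\Gamma\zeta$, which is quadratic.

Now take three roles whose vectors $\zeta$ are equally spaced on a line. Two tokens of the middle role can be traded for one token of each outer role without changing any denominator. Since the sensitivities are not on a line, a slight imbalance among the denominators pushes this trade one way or the other. With five roles we can set up two trades, so that the first chases the second and the second flees the first. Their only common resting point is unstable.

### 4.2 Speaker diversity

We can also read $v$ as a speaker, and $\Gamma$ as the weights that speakers give to each other's utterances. If all weights are 1, this is the General Model of WSE with unit payoffs. The community then adopts the message with the highest average probability, provided there is just one.

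Suppose instead that each speaker gives weight 1 to her own utterances and weight $\gamma\in(0,1)$ to everyone else's. However close $\gamma$ is to 1, Theorem 3 provides a community of five speakers whose language almost surely never settles. By Theorem 1c), this requires the leading messages to be close in average probability when $\gamma$ is near 1.

## 5 The emergence of arbitrary dynamics

In a larger lexicon, what kinds of change are possible?

**Theorem 4 (Arbitrary Change).** *Let $d,N\ge1$ and $L=d\binom{N+d}{d}$. Suppose $\Gamma$ is positive definite on some $5L+1$ verbs. Let $g$ be a polynomial vector field on $\mathbb R^d$ of degree at most $N$, and let $\varepsilon>0$. Then there is a nonempty open set of message probabilities over $4L+1$ roles for which:*

*a) the mean field has a locally invariant, normally attracting disc of dimension $d$;*

*b) in suitable coordinates identifying the disc with the unit ball, a positive constant multiple of the mean field on the disc is within $\varepsilon$ of $g$ in the $C^1$ norm;*

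*c) for any $\alpha\ge0$ and positive start values, and for each attractor in the interior of the disc, $z(n)$ converges to that attractor with positive probability.*

The proof is in Appendices B and D.

Polynomials are dense in $C^1$ on the ball. So every behavior that survives small $C^1$ perturbations occurs, for every positive definite similarity matrix with enough verbs. Examples are stable cycles, hyperbolic strange attractors, and any finite number of alternative stable states. In the last case history chooses among many patterns of variation, even though Theorem 2 leaves it no choice among categorical grammars.

## 6 Conclusion

A single construction under reinforcement learning goes to its most probable meaning. Constructions that learn from one another behave differently. Positive semidefinite similarity determines which categorical grammar can emerge, but it does not ensure that any grammar does. Fixed preferences and analogy are enough to sustain change indefinitely.

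These results say what the model permits, and not what is typical. Our open sets are narrow, the change is slow even on the scale of $\log n$, and the disc in Theorem 4 is small. We have not treated forgetting or decaying similarity, and we do not know whether five is the least number of verbs or roles in Theorem 3.

## References

Aletti, G., I. Crimaldi and A. Ghiglietti (2017). Synchronization of reinforced stochastic processes with a network-based interaction. *Ann. Appl. Probab.* 27.

Andrade, G., R. Frongillo and G. Piliouras (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.

Beggs, A. (2005). On the convergence of reinforcement learning. *J. Econ. Theory* 122.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* XXXIII.

Bürger, R. (2014). A survey on migration-selection models in population genetics. arXiv:1309.2576.

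Faure, M. and S. Schreiber (2015). Convergence of generalized urn models to non-equilibrium attractors. arXiv:1409.6122.

Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.

Hopkins, E. and M. Posch (2005). Attainability of boundary points under reinforcement learning. *Games Econ. Behav.* 53.

Huisman, J. and F. Weissing (1999). Biodiversity of plankton by species oscillations and chaos. *Nature* 402.

Jäkel, F., B. Schölkopf and F. Wichmann (2008). Similarity, kernels, and the triangle inequality. *J. Math. Psych.* 52.

Kozlov, V. and S. Vakulenko (2013). On chaos in Lotka–Volterra systems: an analytical approach. *Nonlinearity* 26.

Meszéna, G., M. Gyllenberg, L. Pásztor and J. Metz (2006). Competitive exclusion and limiting similarity: a unified theory. *Theor. Popul. Biol.* 69.

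Mitchener, W. G. and M. Nowak (2004). Chaos and language. *Proc. R. Soc. B* 271.

Nosofsky, R. (1986). Attention, similarity, and the identification–categorization relationship. *J. Exp. Psychol. Gen.* 115.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.

Poláčik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* 89.

Raimond, O. and P. Tarrès (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

Shepard, R. (1987). Toward a universal law of generalization for psychological science. *Science* 237.

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* 3.

Wechsler, S., J. W. Shearer and K. Erk (2025). The emergence of grammar through reinforcement learning. arXiv:2503.01635.

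# Appendices

## A Categorical grammars: proofs

At an equilibrium $z\ge0$, $z\neq0$ of (2), put $M_k=\operatorname{diag}(a_k/Y)\Gamma$. Call the equilibrium **saturated** if the spectral radius $\rho(M_k)$ is at most 1 for every role $k$. The probabilistic facts we need are collected in Lemma 1 below.

**Proof of Theorem 1.** If role $i$ wins, then $z(n)$ tends to the equilibrium with $z_i=a_i$ and all other $z_k=0$. There $\rho(M_k)=\rho_{k|i}$, so a) follows from Lemma 1b).

The Jacobian at this equilibrium is block triangular, with diagonal blocks $-\mathrm{Id}$ and $M_k-\mathrm{Id}$ for $k\ne i$. So b) follows from Lemma 1c).

For c), let $S_k=\mathbf 1\cdot c_k$ and $S=\sum_kS_k$. By (1),
$$\frac{\gamma A_k}{S+\alpha}\le\frac{E[\Delta S_k\mid\mathcal F_n]}{S_k}\le\frac{A_k}{\gamma S}.$$
Since $S\to\infty$ and $S=O(n)$, Lemma 1a) gives $\log(S_k/S_i)\to-\infty$ for $k\ne i$. ∎

**Proof of Theorem 2.** a) By Theorem 1, $\rho_{k|i}\le1$. With $D=\operatorname{diag}(a_k/\Gamma a_i)$, the symmetric matrix $D^{1/2}\Gamma D^{1/2}$ therefore has no eigenvalue above 1. Hence $D^{-1}-\Gamma$ is positive semidefinite. Evaluating this form at $a_k$ gives $a_k\cdot\Gamma a_k\le a_k\cdot\Gamma a_i$, which is the stated inequality. If two roles can both win, adding their inequalities gives $\Gamma(a_i-a_k)=0$.

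b) The positive stochastic matrix $Q=\operatorname{diag}(\Gamma\mathbf 1)^{-1}\Gamma$ is reversible, with stationary law $\pi$. Because $\Gamma$ has a negative eigenvalue, $Q$ has an eigenvalue $\lambda\in(-1,0)$. Take an eigenvector $s$ with $\pi(s^2)=1$; then $\pi(s)=0$. Up to a common factor, let $a_1=\mathbf 1$ and $a_2=\exp(\epsilon s+\epsilon^2k\mathbf 1)$, where $k$ is a real number. Then
$$\rho_{2|1}=\rho(\operatorname{diag}(a_2)Q),\qquad\rho_{1|2}=\rho(\operatorname{diag}(\mathbf 1/Qa_2)Q).$$
Second order perturbation of the Perron eigenvalue gives
$$\log\rho(\operatorname{diag}(e^f)Q)=\pi(f)+\tfrac12\big\langle f_0,(\mathrm{Id}+Q)(\mathrm{Id}-Q)^{-1}f_0\big\rangle_\pi+O(|f|^3),$$
where $f_0=f-\pi(f)\mathbf 1$. With $C=(1+\lambda)/(1-\lambda)$ we obtain
$$\log\rho_{2|1}=\epsilon^2\Big(k+\frac C2\Big)+O(\epsilon^3),\qquad\log\rho_{1|2}=\epsilon^2\Big(-k-\frac{1-\lambda^2}2+\frac{\lambda^2C}2\Big)+O(\epsilon^3).$$
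The two brackets sum to $\lambda C<0$, so some $k$ makes both negative. For small $\epsilon$ both spectral radii are below 1. This is an open condition, and Theorem 1b) applies. ∎

**Lemma 1.**

*a) Let $\ell$ be a positive vector and $T=\ell\cdot c_k$. Then $\log T(n)-\sum_{j<n}E[\Delta T(j)\mid\mathcal F_j]/T(j)$ converges almost surely.*

*b) Almost surely, if the history settles then $z(n)$ converges to a saturated equilibrium.*

*c) If an attractor of (2) lies in $\{z\ge0,z\ne0\}$, then $z(n)$ converges to it with positive probability.*

*d) If an equilibrium has positive entries, and its Jacobian has an eigenvalue with positive real part, then $z(n)$ converges to it with probability 0.*

**Proof.** a) The $j$th nonzero value of $\Delta T/T$ is at most a constant over $j$, so $\sum(\Delta T/T)^2$ is bounded by a constant. Hence $\log T-\sum\Delta T/T$ converges. Also, $\sum\Delta T/T$ minus its compensator is a martingale bounded in $L^2$.

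For the other parts, note that the conditional probability of uttering a phrase is bounded below. So $\liminf|z(n)|>0$. With $F$ the mean field,
$$z(n+1)-z(n)=\frac{F(z(n))+\xi_{n+1}+O(1/n)}{n+1},\tag{3}$$
where the $\xi_n$ are bounded martingale differences.

b) By the martingale law of large numbers, $z_i(n)\to a_i\circ\lim p_i$, which is an equilibrium. Suppose $\rho(M_k)>1$ there. Then some positive rational vector $\ell$ and some $\rho'>1$ satisfy $M_k^\top\ell>\rho'\ell$ entrywise. So $E[\Delta T\mid\mathcal F_n]\ge\rho'T/n$ for large $n$. By a), applied to all rational $\ell$, this contradicts $T=O(n)$.

c) For a recursion like (3), an attractor contains the limit set with positive probability if its basin contains an attainable point (Benaïm 1999, Theorem 7.3). Attainable means that each neighborhood of the point is visited with positive probability at arbitrarily late times. By (2), points of the attractor satisfy $\sum_iz_i^v\le\max_ia_i^v$, so their entries sum to less than 1. At every step each phrase, and also failure, has positive probability. These points are therefore attainable.

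d) For (3) with $F$ of class $C^2$, a linearly unstable equilibrium is almost surely not the limit, provided the conditional covariance of $\xi_{n+1}$ is uniformly positive definite near it (Pemantle 1990; Raimond and Tarrès 2023, Theorem 2.2.4). This holds here, because near the equilibrium failure and all phrases have probabilities bounded below. ∎

## B A lexicon with neutral trades

### B.1 Slow fields

We use the following theorem (Fenichel 1971; 1979, Theorem 9.1).

Let the vector field $F_\eta(z)$ be smooth in $(z,\eta)$, and let $\Pi$ be a compact disc in a manifold of equilibria of $F_0$ of the same dimension. Suppose $\Pi$ is *normally attracting*: on the quotient by the tangent space, $DF_0$ has only eigenvalues with negative real part. Fix $r\ge2$. Then for small $\eta>0$:

- $F_\eta$ has a locally invariant, normally attracting disc, which tends to $\Pi$ in $C^r$ as $\eta\to0$. It contains all equilibria of $F_\eta$ in a fixed neighborhood of any given interior point of $\Pi$.
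- On this disc, $F_\eta/\eta$ tends in $C^{r-1}$ to the **slow field**. This is the projection of $\partial_\eta F_\eta|_{\eta=0}$ onto the tangent space of $\Pi$ along the range of $DF_0$.
- The disc persists, and varies continuously in $C^r$, under $C^{r+1}$-small changes of the field.

### B.2 The construction

For now we keep only the verbs on which $\Gamma$ is positive definite, and number them $0,\dots,P$.

Let $G=\operatorname{diag}(\Gamma_{0v})$. Equation (2) is unchanged when $(\Gamma,a_i,z_i)$ is replaced by $(G^{-1}\Gamma G^{-1},Ga_i,Gz_i)$. It is also unchanged when $a$ and $z$ are multiplied by one constant. So we may drop the normalization of $a$ and assume
$$\Gamma=\mathbf 1\mathbf 1^\top+\begin{pmatrix}0&0\\0&K\end{pmatrix},\qquad K\text{ positive definite of size }P.$$
For $b\in\mathbb R^P$ put $\zeta(b)=(1-\mathbf 1\cdot b,\ b)$. Then $\Gamma\zeta(b)=(1,\ \mathbf 1+Kb)$.

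Take nonnegative vectors $\beta_1,\dots,\beta_m\in\mathbb R^P$ and put $\tau_q=\beta_q\circ K\beta_q$. We assume:

> (H) The $2m$ vectors $\beta_q,\tau_q$ are linearly independent, and $\sum_q\beta_q$ has positive entries.

Let $U$ be the span of the $\beta_q$, and $\mathcal S$ the span of all $2m$ vectors.

There are $2m+1$ roles, called $0$, $q1$ and $q2$ for $1\le q\le m$. For small $\delta>0$, set $b_0=0$ and $b_{qj}=j\delta\beta_q$. With $\theta=1/(5m)$ and $s\in\mathbb R^m$, set
$$x_{q1}(s)=2(\theta-s_q),\qquad x_{q2}(s)=\theta+s_q,\qquad x_0(s)=1-3m\theta+\sum_qs_q .$$
Then $\sum x_i(s)=1$, and $\bar b=\sum x_i(s)b_i=4\theta\delta\sum\beta_q$ does not depend on $s$. We have $x(s)\ge0$ exactly when $|s|_\infty\le\theta$, and in that case $x_0(s)\ge1/5$. Define
$$Y^\circ=\mathbf 1+K\bar b,\qquad D(b)=\operatorname{diag}\frac{b}{\mathbf 1+Kb},\qquad a(b)=\big(1-\mathbf 1\cdot b,\ D(b)Y^\circ\big).$$
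These are chosen so that, for all small $b$,
$$a(b)\circ\frac{\Gamma\zeta(b)}{(1,Y^\circ)}=\zeta(b).\tag{4}$$
Our message probabilities are
$$a_i=(a_i^0,a_i')=a(b_i+\eta u_i),$$
where the $u_i\in\mathbb R^P$ remain to be chosen and $0\le\eta\le\delta^2$. At $\eta=0$, (4) shows that the points $z(s)=(x_i(s)\zeta(b_i))_i$ are equilibria.

Put $u(s)=\sum x_i(s)u_i$. This can be any affine function of $s$, and only its class modulo $U$ will matter. Adding a large multiple of $\sum\beta_q$ to each $u_i$ leaves that class unchanged and makes every $a_i$ positive for $\eta>0$. We always do so.

Unless $\delta$ has been fixed, constants in $O(\cdot)$ are independent of $\delta$ and $\eta$. We abbreviate $D_i=D(b_i)$ and $\zeta_i=\zeta(b_i)$.

**Lemma 2.** *For small $\delta$ and $\eta=0$, the equilibria $z(s)$ with $|s|_\infty\le\theta/2$ form a normally attracting manifold.*

**Proof.** Use coordinates $z_i=x_i\zeta(\omega_i)$. Then $Y=(S,Y')$, with $S=\sum x_k$ and $Y'=S\mathbf 1+K\sum x_k\omega_k$. Equation (2) becomes
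$$\dot x_i=x_ir_i,\qquad\dot\omega_i=R_i-(1+r_i)\omega_i,$$
where
$$R_i=a_i'\circ\frac{\mathbf 1+K\omega_i}{Y'},\qquad r_i=\frac{a_i^0}S+\mathbf 1\cdot R_i-1 .$$
Denote first order variations by hats, and put $y_0=\sum\hat x_i$ and $y=\hat Y'/Y^\circ$. Then
$$\hat R_i=D_iK\hat\omega_i-b_i\circ y,\qquad\hat r_i=-a_i^0y_0+\mathbf 1\cdot\hat R_i,\qquad Y^\circ\circ y=y_0\mathbf 1+K\sum(\hat x_ib_i+x_i\hat\omega_i).$$
Suppose $(\hat x,\hat\omega)$ is a complex eigenvector modulo the tangent space, with eigenvalue $\lambda$ and $\operatorname{Re}\lambda\ge0$. This means
$$\lambda\hat x_i=x_i\hat r_i+n_i,\qquad(1+\lambda)\hat\omega_i=\hat R_i-\hat r_ib_i,$$
where $\sum n_i=0$ and $\sum n_ib_i=0$.

Since $|1+\lambda|\ge1$, the second equation gives $\hat\omega=O(\delta|y|+\delta|y_0|)$. Summing the first gives $(1+\lambda)y_0=O(\delta|y|+\delta|y_0|)$. Hence $y_0$ and $\hat\omega$ are $O(\delta|y|)$, and
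$$\hat r_i=-y_0-b_i\cdot y+O(\delta^2|y|).$$
Let $\mu=\sum\hat x_i(b_i-\bar b)$, which lies in the complexification of $U$. Then $y=K\mu+O(\delta|\mu|)$ and $\lambda\mu=\sum x_i\hat r_i(b_i-\bar b)$. Taking the Hermitian product with $K\mu$ gives
$$\lambda\,\mu^*K\mu=-\sum_ix_i\,|(b_i-\bar b)\cdot K\mu|^2+O(\delta^3|\mu|^2).$$
The vectors $(b_i-\bar b)/\delta$ span $U$, the $x_i$ are bounded below, and $K$ is positive definite. So the sum is at least a positive constant times $\delta^2|\mu|^2$. For small $\delta$ this forces $\mu=0$.

Then $y$, $y_0$ and $\hat\omega$ vanish, and $\sum\hat x_ib_i=0$. The vector is thus tangent to the manifold, so it is zero in the quotient. This is a contradiction. ∎

To describe the slow field, define for every $s\in\mathbb R^m$
$$A(s)=\operatorname{diag}(Y^\circ)K^{-1}+\sum_ix_i(s)\operatorname{diag}(b_i)(\mathrm{Id}-KD_i)^{-1},$$
$$\mathcal N(s)=\{\nu\in U^\perp:A(s)\nu\in\mathcal S\}.$$

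**Lemma 3.** *For small $\delta$ and $|s|_\infty\le\theta/2$, the space $\mathcal N(s)$ has dimension $m$. There is a nondegenerate pairing $\langle\cdot,\cdot\rangle_s$ between $\mathcal N(s)$ and $\mathbb R^m$, analytic in $s$ and independent of $u$, such that the slow field $\dot s=\Phi^u(s)$ is determined by*
$$\langle\nu,\Phi^u(s)\rangle_s=\nu\cdot u(s)\qquad\text{for all }\nu\in\mathcal N(s).\tag{5}$$

**Proof.** At $z(s)$ we have $Y=(1,Y^\circ)$ and $M_i=\operatorname{diag}(\zeta_i/\Gamma\zeta_i)\Gamma$. This matrix has the eigenvalue 1, with right eigenvector $\zeta_i$ and left eigenvector $\Gamma\zeta_i$. The eigenvalue is simple, since $M_i$ is close to a matrix of rank one.

The Jacobian sends $(v_i)$ to $\big((M_i-\mathrm{Id})v_i-x_i\zeta_i\circ\Gamma\sum_kv_k/Y\big)$. Its left null vectors $(\lambda_i)$ are therefore the solutions of
$$(M_i^\top-\mathrm{Id})\lambda_i=\Gamma\mu\quad\text{for all }i,\qquad Y\circ\mu=\sum_kx_k\,\zeta_k\circ\lambda_k .\tag{6}$$
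The first equations are solvable exactly when $\Gamma\mu$ is orthogonal to every $\zeta_i$. That is, $\Gamma\mu=(0,\nu)$ with $\nu\in U^\perp$. Then $\mu=(-\mathbf 1\cdot K^{-1}\nu,\ K^{-1}\nu)$, and the solutions are
$$\lambda_i=\kappa_i\Gamma\zeta_i-\big(0,(\mathrm{Id}-KD_i)^{-1}\nu\big),\qquad\kappa_i\in\mathbb R .$$
To check this, use $D_i\mathbf 1=(\mathrm{Id}-D_iK)b_i$, which gives $\mathbf 1\cdot D_i(\mathrm{Id}-KD_i)^{-1}\nu=b_i\cdot\nu=0$.

Rows $1,\dots,P$ of the last equation in (6) now read
$$A(s)\nu=\sum_{k\ne0}x_k\kappa_k\,(b_k+b_k\circ Kb_k).$$
By (H), the $2m$ vectors in parentheses form a basis of $\mathcal S$. So this equation is solvable exactly when $\nu\in\mathcal N(s)$, and it determines $\kappa_k$ for $k\neq0$. Row 0 then determines $\kappa_0$. Thus $\mathcal N(s)$ parametrizes the left kernel.

By Lemma 2, the eigenvalue 0 is semisimple, and its eigenspace is the tangent space. Hence $\dim\mathcal N(s)=m$, and the pairing
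$$\langle\nu,\dot s\rangle_s=-\sum_i(\lambda_i\cdot\zeta_i)\,dx_i(\dot s)$$
is nondegenerate.

Finally, differentiating (4) shows that $\partial_\eta F_i=x_i(\mathrm{Id}-M_i)(-\mathbf 1\cdot u_i,\ u_i)$. By (6), $\sum\lambda_i\cdot\partial_\eta F_i=-\nu\cdot u(s)$. The slow field is the tangent vector that has the same product as $\partial_\eta F$ with every left null vector. This is (5). ∎

## C Perpetual change: proof

Take $P=4$ and $m=2$. Let $\beta_1$ be positive on verbs $1,2$ and zero elsewhere, with $(K\beta_1)^1\ne(K\beta_1)^2$. This holds generically, because $K$ is positive definite. Choose $\beta_2$ in the same way on verbs $3,4$.

Then (H) holds and $\mathcal N(s)=U^\perp$. Moreover, $y\mapsto(\tau_1\cdot y,\tau_2\cdot y)$ maps $U^\perp$ isomorphically onto $\mathbb R^2$. For a $2\times2$ matrix $W$, define $y_W(s)\in U^\perp$ by $\tau_q\cdot y_W(s)=(Ws)_q$, and take
$$u(s)\equiv K^{-1}y_W(s)\pmod U .$$
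Let $Js=(s_2,-s_1)$. Let $\mathcal W$ be the set of matrices at distance less than $1/4$ from $J$ or from $-J$, in the operator norm of $|\cdot|_\infty$.

**Proof of Theorem 3.** Fix $\delta$ small enough for Lemmas 2 and 3, and for Lemma 4 below. By (5), $\Phi^u(0)=0$ and $D\Phi^u(0)=QW$, where $Q$ is invertible and independent of $W$. The set $\mathcal W$ is open, is closed under $W\mapsto-W$, and consists of invertible matrices. So we can choose $W\in\mathcal W$ with $\operatorname{tr}QW>0$.

By Section B.1, for small $\eta>0$ there is exactly one equilibrium in a fixed small neighborhood of $z(0)$. Its Jacobian is invertible and has an eigenvalue with positive real part. By Lemma 4, no other equilibrium is saturated.

Now restore the remaining verbs, at first with $a_i^v=0$. This only adds the equations $\dot z_i^v=-z_i^v$, and it changes no $\rho(M_k)$. Then perturb all the $a_i^v$ slightly, to positive values.

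Equilibria stay in a compact set away from 0, and a limit of saturated equilibria is saturated. By the implicit function theorem there is still at most one saturated equilibrium, and it is linearly unstable. Its entries are positive, since $z_i=a_i\circ\Gamma z_i/Y$ and $\Gamma z_i>0$. Lemma 1b) and d) complete the proof. ∎

**Lemma 4.** *For all sufficiently small $\delta$ and every $W\in\mathcal W$, the saturated equilibria tend to $z(0)$ as $\eta\downarrow0$.*

**Proof.** Write a saturated equilibrium as $z_i=(z_i^0,z_i')$. Put $x_i=\mathbf 1\cdot z_i$ and $Y=(1+y_0,\ Y^\circ\circ(\mathbf 1+y))$, so that $\sum x_i=1+y_0$. We have $0\le z_i\le a_i$, and $\sum z_i^0$ is an average of the $a_i^0$. So $y_0$ and $y$ are $O(\delta)$.

*The equilibrium conditions.* Put $\tilde b_i=b_i+\eta u_i$ and $\tilde D_i=D(\tilde b_i)$. Rows $1,\dots,P$ of (2) give $z_i'=x_i\omega_i$, where $\omega_i$ is the unique solution of
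$$(\mathbf 1+y)\circ\omega_i=\tilde D_i(\mathbf 1+K\omega_i).$$
Hence $\omega_i-\tilde b_i=-(\mathrm{Id}-\tilde D_iK)^{-1}(y\circ\omega_i)=O(\delta|y|)$. Also $M_i\zeta(\omega_i)=\zeta(\omega_i)+(f_i,0)$, where
$$f_i=\frac{a_i^0}{1+y_0}+\mathbf 1\cdot\omega_i-1=-\frac{a_i^0y_0}{1+y_0}-\big((\mathbf 1+K\tilde b_i)\circ\omega_i\big)\cdot y .\tag{7}$$
The second equality uses $(\mathrm{Id}-K\tilde D_i)(\mathbf 1+K\tilde b_i)=\mathbf 1$.

The vector $\zeta(\omega_i)$ is positive. Pairing with the left Perron vector of $M_i$ shows that $f_i$ has the sign of $\rho(M_i)-1$. Thus
$$f_i\le0,\qquad x_if_i=0 .$$
Some $f_i$ vanishes, so (7) gives $y_0=O(\delta|y|)$. Put $\mu=\sum x_ib_i-\bar b\in U$. From (7) and the definition of $Y$,
$$f_i=-y_0-b_i\cdot y+O(\delta^2|y|),\qquad K^{-1}y=\mu+\eta\sum x_iu_i+O(\delta|y|).\tag{8}$$

*The bound $y=O(\eta)$.* Let $s_q=\min(x_{q2}-\theta,\theta)$. Since $x_{q1}+2x_{q2}=4\theta+O(|\mu|/\delta)$, we have $|x-x(s)|=O(|\mu|/\delta+|y_0|)$. Since $x(s)\ge0$,
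$$0\le\sum_i(x_i-x_i(s))f_i=-y_0^2-\mu\cdot y+O(\delta|y||\mu|+\delta^2|y||y_0|).$$
Substituting for $\mu$ from (8) gives $y\cdot K^{-1}y\le O(\delta|y|^2+\eta|y|)$. So $y$, $y_0$ and $\mu$ are $O(\eta)$.

*The limit.* With $\delta$ fixed, let $\eta\to0$ along a sequence on which $x\to x(s)$ and $y/\eta\to\bar y$. Here $|s|_\infty\le\theta$, and we must show that $s=0$.

Since $x_0(s)>0$, we have $f_0=0$. As $\omega_0=O(\eta)$, (7) gives $y_0=O(\eta^2)$. Put $h_q=\tau_q\cdot\bar y$. Dividing (7) by $\eta$ gives, for $j=1,2$,
$$\beta_q\cdot\bar y+j\delta h_q\ge0,\qquad\text{with equality if }x_{qj}(s)>0 .$$
If $h_q>0$, the inequality for $j=2$ is strict. If $h_q<0$, the one for $j=1$ is strict. Therefore
$$s_q=-\theta\operatorname{sign}h_q\qquad\text{whenever }h_q\ne0 .\tag{9}$$

For each $q$ at least one equality holds, so $\bar y$ lies within $O(\delta|\bar y|)$ of $U^\perp$. Let $e=\bar y-y_W(s)$. By (8), $K^{-1}e$ lies within $O(\delta|\bar y|)$ of $U$. The product $e\cdot K^{-1}e$ then shows that $e=O(\delta|\bar y|)$, and hence $e=O(\delta|s|)$. These constants are independent of $\delta$ and of $W\in\mathcal W$. So for small $\delta$, with one choice of sign,
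$$|h\mp Js|_\infty\le\tfrac12|s|_\infty .$$

Suppose $s\ne0$, and take the upper sign; the other case is symmetric. If $|s_2|=|s|_\infty$, then (9) gives $s_1=-\theta\operatorname{sign}s_2$. If $|s_1|=|s|_\infty$, then (9) gives $s_2=\theta\operatorname{sign}s_1$. Each conclusion implies the other hypothesis, so both conclusions hold. They give opposite signs for $s_1s_2$. Hence $s=0$. ∎

## D Arbitrary change: proof

Take $P=5L$ and $m=2L$. Divide verbs $1,\dots,P$ into $L$ blocks of five. On block $l$, choose vectors $\beta_{l1},\beta_{l2}$ by Lemma 6 below, and fix a small $\delta$. By the *$N$-jet* of a function we mean its Taylor polynomial of degree $N$ at 0.

**Proof of Theorem 4.** Take the subspace $E$, the affine map $s(t)$ and the functions $f_l$ given by Lemma 5 below. Let $H$ be the image of $s(\cdot)$, and let $s^*=s(0)$.

*Making $H$ attract.* By (5), the vectors $\Phi^u(s)$ with constant $u\in E^\perp$ form the annihilator of $\mathcal N(s)\cap E$ under the pairing. At $s^*$ this annihilator has dimension $m-d$. The conclusions of Lemma 5 survive a small change in the linear part of $s(\cdot)$, so we may assume that the annihilator is transverse to $H$.

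Choose $u^1,\dots,u^{m-d}\in E^\perp$ so that the $\Phi^{u^k}(s^*)$ form a basis of it. Choose affine functions $h_k$ that vanish on $H$ and satisfy $\big(dh_j(\Phi^{u^k}(s^*))\big)_{jk}=-\mathrm{Id}$. Put
$$\Phi_0=\sum_kh_k\Phi^{u^k}.$$
By (5), this is the slow field of the affine function $\sum h_ku^k$. Near $s^*$, the set $H$ is a normally attracting manifold of equilibria of $\Phi_0$. At its points, the range of $D\Phi_0$ is the annihilator of $\mathcal N(s)\cap E$.

*The field on $H$.* For a constant $w\in\mathbb R^P$, consider $\Phi_0+\eta'\Phi^w$. This is again of the form $\Phi^u$. Apply Section B.1 to it, with $\eta'$ as the small parameter. The resulting slow field $\dot t=\Psi^w(t)$ on $H$ is determined by
$$\langle\nu,ds(\dot t)\rangle_{s(t)}=\nu\cdot w\qquad\text{for all }\nu\in\mathcal N(s(t))\cap E .$$
Given numbers $w_l$, choose $w$ so that $\nu\cdot w=\sum w_l\varphi_l(\nu)$ on $U^\perp$. Then
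$$\Psi^w(t)=Q(t)\sum_lw_lf_l(t),$$
where $Q(t)$ is an invertible analytic matrix independent of $w$. Multiplication by $Q$ is a bijection on $N$-jets. By Lemma 5, the $N$-jet of $\Psi^w$ can therefore be prescribed freely.

For small $\sigma>0$, prescribe the jet $\sigma^Ng(t/\sigma)$. Its coefficients stay bounded as $\sigma\to0$, so the $w_l$ do too. In the coordinate $t'=t/\sigma$, the field is
$$\dot t'=\sigma^{N-1}\big(g(t')+O(\sigma)\big)\quad\text{in }C^1\text{ on the unit ball}.$$

*Returning to the mean field.* Choose $\sigma$ small, then $\eta'$, then $\eta$. The field $\Phi_0+\eta'\Phi^w$ has a disc with the properties in a) and b). By Section B.1, the mean field has an attracting $m$-dimensional manifold on which, after division by $\eta$, it is as close to $\Phi_0+\eta'\Phi^w$ as we wish, in any fixed $C^r$ norm. So the disc persists in that manifold, and it is normally attracting in the whole space.

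Restoring the other verbs with $a_i^v=0$ only adds directions that contract at rate 1. The disc persists under a small perturbation to positive values. This proves a) and b) on an open set.

An attractor in the interior of the disc is an attractor of (2). On it $\Gamma z_i>0$, so every orbit in it satisfies
$$z_i(0)=\int_{-\infty}^0e^{r}\,a_i\circ\frac{\Gamma z_i(r)}{Y(r)}\,dr>0 .$$
Lemma 1c) now gives c). ∎

**Lemma 5.** *There are a subspace $E\subset U^\perp$, with linear coordinates $(\varphi_1,\dots,\varphi_L,\kappa)\in\mathbb R^L\times\mathbb R^d$, and an injective affine map $s:\mathbb R^d\to\mathbb R^m$ with $|s(0)|_\infty<\theta/2$, such that:*

*a) for $t$ near 0, the equations defining $\mathcal N(s(t))\cap E$ have the unique solution $\varphi_l=f_l(t)\cdot\kappa$, with each $f_l$ analytic;*

*b) the $N$-jets of $f_1,\dots,f_L$ form a basis of the $N$-jets of maps $\mathbb R^d\to\mathbb R^d$.*

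**Proof.** We have $A(s)=A(0)+\sum s_qB_q$, where
$$B_q=2\delta\operatorname{diag}(\beta_q)\big[(\mathrm{Id}-KD(2\delta\beta_q))^{-1}-(\mathrm{Id}-KD(\delta\beta_q))^{-1}\big].$$
The Neumann series shows that the rows and columns of $B_q$ vanish outside the support of $\beta_q$, and that
$$B_q=2\delta^2\operatorname{diag}(\beta_q)K\operatorname{diag}(\beta_q)+O(\delta^3).$$

The space $\mathcal S^\perp$ is spanned by one vector $r_l$ in each block. The space $U^\perp$ is a direct sum of three-dimensional spaces, one in each block. On the $l$th of these, the functionals
$$\varphi_l(\nu)=r_l\cdot B_{l1}\nu,\qquad\psi_l(\nu)=r_l\cdot B_{l2}\nu$$
are independent for small $\delta$, by Lemma 6. Complete them to coordinates $(\varphi_l,\psi_l,\chi_l)$. Then $\mathcal N(s)$ is given by the $L$ equations
$$s_{l1}\varphi_l+s_{l2}\psi_l+r_l\cdot A(0)\nu=0 .\tag{10}$$

Let $\Theta$ be the set of vectors in $\mathbb N_0^d$ with sum at most $N$. Index the blocks by the pairs $l=(j,\vartheta)$, with $1\le j\le d$ and $\vartheta\in\Theta$. Let $E$ be the subspace on which every $\chi_l$ vanishes and $\psi_{(j,\vartheta)}=\kappa_j$ for some $\kappa\in\mathbb R^d$. For a real number $T$, put
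$$s_{l1}(t)=T+\vartheta\cdot t,\qquad s_{l2}(t)=T .$$

Only small $T$ corresponds to a state of the language. But (10) makes sense for all $T$, and we first let $T$ be large. On $E$ it is a square linear system for $\varphi$. At $t=0$ its matrix is $T\,\mathrm{Id}$ plus a constant matrix. So a) holds for all but finitely many $T$, and the $f_l$ are rational in $(T,t)$.

Replace $t$ by $Tt$ and divide (10) by $T$. As $T\to\infty$,
$$f_{(j,\vartheta)}(Tt)\longrightarrow-\frac{e_j}{1+\vartheta\cdot t},$$
together with all derivatives at $t=0$. For a multi-index $k$, the coefficient of $t^k$ in $1/(1+\vartheta\cdot t)$ is a nonzero constant times $\vartheta^k$. No nonzero polynomial of degree at most $N$ vanishes on $\Theta$. So the $L$ limiting jets form a basis.

The determinant of the $N$-jets of the $f_l$ is a rational function of $T$, and rescaling $t$ multiplies it by a power of $T$. It is therefore not identically zero. Choose $T\in(0,\theta/2)$ outside the finite set of exceptions. ∎

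**Lemma 6.** *On a block of verbs $1,\dots,5$ there are nonnegative vectors $\beta$ and $\beta'$, with supports $\{1,2,3\}$ and $\{3,4,5\}$, such that:*

*a) the vectors $\beta,\ \beta',\ \beta\circ K\beta,\ \beta'\circ K\beta'$ are linearly independent;*

*b) if $r$ spans their orthogonal complement in $\mathbb R^5$, then the functionals $(\beta\circ r)\cdot K(\beta\circ\nu)$ and $(\beta'\circ r)\cdot K(\beta'\circ\nu)$ of $\nu$ are independent on $\{\beta,\beta'\}^\perp$.*

**Proof.** On verbs $1,2,3$ form the cross product $w=\mathbf 1\times K\beta$. The map $\beta\mapsto w$ is linear and onto $\mathbf 1^\perp$. Neither $w^3$ nor $w\cdot K(e_1-e_2)$ vanishes identically on $\mathbf 1^\perp$; for the second, take $w=e_1-e_2$. So both are nonzero for a generic positive $\beta$. In the same way, choose $\beta'$ so that $w'=\mathbf 1\times K\beta'$, formed on verbs $3,4,5$, is nonzero at verb 3.

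The condition $w^3\ne0$ says that $\beta$ and $\beta\circ K\beta$ are independent on verbs $1,2$. Likewise the other two vectors are independent on verbs $4,5$. This gives a).

The vector $r$ can be taken equal to $w/\beta$ on verbs $1,2,3$, and to a nonzero multiple of $w'/\beta'$ on verbs $3,4,5$. At $\nu=e_1/\beta^1-e_2/\beta^2$, the first functional is nonzero and the second is zero. At $\nu=r$ the second is positive. This gives b). ∎
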